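\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm e}
\newcommand{\cJ}{\mathcal J}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\Vav}{V_{\mathrm{av}}}
\newcommand{\Vpk}{V_{\mathrm{pk}}}
\newcommand{\greybox}[1]{\begin{tcolorbox}[colback=gray!10,colframe=gray!50,
  coltitle=black,breakable,title=\textbf{Guiding example}]#1\end{tcolorbox}}

\title{Constant-factor guarantees for offline sensor schedules\\ in nonlinear filtering}
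\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensor schedule distributes a budget of measurement precision over time. We show that simple schedules are globally near-optimal in nonlinear filtering, with constants that depend neither on the dynamics nor on the dimension. The signal has bounded second moments, the noise is additive, white and Gaussian, schedules are fixed before the data arrive, and the loss is the mean square error in the sensed quantity. For a stationary signal and one sensor, no schedule has a time-averaged error below one third of the steady-state error of continuous observation at the same mean rate. The best possible constant lies between $\e$ and $3$. For the long-run peak error it is exactly $2$. For a stationary finite-state Markov chain with an injective sensor and all jumps of minimal size, equally spaced point measurements are asymptotically optimal as the budget grows, and they halve the error of the Wonham filter. Finally, for mean-square continuous signals that need not be stationary, and any finite number of sensors, a myopic threshold rule on a fine time grid comes arbitrarily close to a factor $2$ of the optimal peak error (initial time included) without exceeding the budget.
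\end{abstract}

\tableofcontents

\section{Main idea, earlier work, and contributions}

This manuscript concerns a design question in stochastic filtering. A hidden signal is observed in noise, and a limited amount of measurement precision may be distributed over time in any way. Pathiraja, Schillings and Wacker \cite{PSW} model this choice by a measure $\xi$, the sensor schedule, so that continuous monitoring and finitely many point measurements become two instances of one problem. They ask how one might observe ``better than continuously'', derive formally an adjoint formula for the gradient of the utility, and leave open how optimal densities relate to discrete observation times. A gradient is local information. It does not say how far a given schedule is from the best one, or how much scheduling can gain at all. These are the questions studied here.

For linear Gaussian models, scheduling is a deterministic control problem for the Riccati equation \cite{MPD,Athans}, and convexity gives global answers. In particular, Le Ny, Feron and Dahleh \cite{LFD} show for time-invariant systems that no switching policy improves, in the long run, on the best constant allocation of sensor time. For nonlinear models there are optimality conditions from stochastic control \cite{BB} and numerical methods based on particle filters \cite{AGJM}. There are also constant-factor guarantees for the entropy of the whole trajectory, which rest on submodularity \cite{TAJP}. We are not aware of an earlier guarantee for the mean square filtering error that holds for every law of the signal.

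The main idea is to compare two schedules by running both and counting the information that they collect. Duncan's theorem \cite{Duncan} expresses this information through the filtering error \emph{at the times of observation}; see \cite{GSV} for related identities and \cite{TZUS,WLH} for their use in gain design and in limits of filtering. A good schedule observes when its error is large, so these times are not typical. We therefore run \emph{two independently shifted copies} of the schedule, and bound the information collected by each copy in terms of the error of the other. Comparing two solutions through their union is familiar from submodular optimisation \cite{FNW}, and independent copies play a related role in prophet inequalities \cite{KW12}.

\textbf{The contributions are as follows.}
\begin{itemize}
\item For a stationary signal and one sensor, scheduling improves on steady-state continuous observation by at most a factor $3$ in time-averaged error, and by at most a factor $2$ in long-run peak error (theorem \ref{thm:main}).
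\item The constant $2$ is exact, and the constant $3$ cannot be replaced by a number below $\e$ (theorem \ref{thm:sharp}). The extremal signals are Markov processes with high-dimensional sensors.
\item For several jointly stationary sensors, constant allocations come arbitrarily close to a factor $3$ of every schedule, in the time-averaged error of the worst sensor (theorem \ref{thm:multi}).
\item Without stationarity, a threshold rule that never looks ahead achieves twice the peak error of any given schedule with no larger budget, up to a grid error that vanishes for mean-square continuous signals (theorem \ref{thm:threshold}). The peak includes the initial time. Our bound on the budget of this rule is tight (proposition \ref{prop:tight}).
\item For stationary finite-state chains with an injective sensor and all jumps of minimal size, we solve the long-run scheduling problem to leading order in the budget. Equally spaced point measurements are optimal, and they gain exactly a factor $2$ (theorem \ref{thm:chain}).
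\end{itemize}
Throughout, the noise is additive, white and Gaussian. Schedules are chosen offline, as in \cite{PSW}, so data-dependent sampling (see, e.g., \cite{RMB}) is not covered. The error is measured in the sensed quantity $g(X(t))$, a restriction that cannot be dropped (remark \ref{rem:hidden}). We do not determine the best constant for the time-averaged error within the interval $[\e,3]$.

\subsection{A guiding example: Monitoring a switch}
\greybox{
Let $X(t)\in\{-1,1\}$ change sign at rate $\nu$, and observe it continuously with a large precision $\rho$ per unit time. Here is a heuristic, which theorem \ref{thm:chain} will make rigorous. Before the filter accepts that the sign has changed, it needs a log-likelihood ratio of about $\log\rho$. This ratio grows at rate $2\rho$, so each change is noticed after a delay of about $\Delta=\log\rho/(2\rho)$.

Now save the precision of each interval of length $\Delta$ and spend it at once. A single such measurement is strong enough to reveal a change, and the mean waiting time until the next measurement is only $\Delta/2$. The same budget thus buys half the error. Could a more elaborate schedule do better still? Could another signal allow a gain of $10$, or of $1000$?
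}

\subsection{Background on scheduled filtering}
There are $m$ sensors, which one may think of as $m$ locations. Sensor $i$ responds to $G^i(t)=g_i(X(t),t)\in\R^p$, where the noise covariance has been absorbed into $g_i$. Our standing assumption is that $G=(G^1,\dots,G^m)$ is a measurable process with
\[
\E|G^i(t)|^2\le\sigma^2<\infty
\]
for all sensors and all times under consideration. No Markov property is needed.

\begin{defn}[following \cite{PSW}]
A \emph{schedule} $\xi=(\xi^1,\dots,\xi^m)$ consists of locally finite Borel measures on $[0,\infty)$. It produces the data
\begin{equation}\label{eq:data}
Z^i(t)=\int_{[0,t]}G^i(s)\dd\xi^i(s)+W^i\big(\xi^i[0,t]\big),
\end{equation}
where the $W^i$ are standard Brownian motions in $\R^p$, independent of each other and of $G$. Its \emph{filtering error} at sensor $i$ is
\[
v^i_\xi(t)=\E\,\big|G^i(t)-\E[G^i(t)\mid Z(s),\,s<t]\big|^2 .
\]
\end{defn}

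An atom of mass $\alpha$ at $t$ is a point measurement $\sqrt\alpha\,G^i(t)+\eps$ with standard Gaussian $\eps$. We call it a \emph{pulse of precision $\alpha$}. The constant-rate schedule $\dd\xi^i=r_i\dd t$, denoted simply by $r$, gives the classical filtering problem. In \cite{PSW} the schedule has mass one and the budget is contained in the noise level. We keep the noise fixed and let the mass vary.

The function $v^i_\xi$ is Borel (use the predictable projection) and bounded by $\sigma^2$. Its value at $t$ depends only on the restriction of $\xi$ to $[0,t)$, and $v^i_\xi(0)$ is the prior variance. For $m=1$ and $g(x)=x$, the integral $\int_0^Tv_\xi\dd t$ is the expected integrated trace of the filtering covariance, which is the type of utility used in the linear example of \cite{PSW}.

\subsection{Structure of the manuscript}
Section \ref{sec:compare} derives the comparison inequalities. Section \ref{sec:guarantees} turns them into guarantees, first for stationary and then for general signals. Section \ref{sec:examples} treats finite-state chains and the extremal examples, and section \ref{sec:conclusion} lists open problems. Three auxiliary lemmata are proved in the appendix.

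\subsection{Notation}
\begin{itemize}
\item $|\xi|=\sum_i\xi^i[0,\infty)$ is the budget, and $\int v_\xi\dd\eta=\sum_i\int v^i_\xi\dd\eta^i$. We call $\xi$ \emph{finite} if it has bounded support. For $m=1$ we drop the index $i$.
\item $\mmse(U\mid Y)=\E|U-\E[U\mid Y]|^2$.
\item $\mathsf I$ and $\mathsf H$ are mutual information and entropy, in nats. For a finite schedule, $I(\xi)=\mathsf I(G;Z)$ is the expected information gain about the whole path.
\end{itemize}

\section{Comparing sensor schedules}\label{sec:compare}

\subsection{Preamble: Information is paid for by error}
We use Duncan's theorem \cite{Duncan} in the following form. Let $\phi$ be a measurable vector-valued process with $\E\int_0^S|\phi_s|^2\dd s<\infty$, let $W$ be an independent standard Brownian motion, and set $Y_s=\int_0^s\phi_u\dd u+W_s$. Then
\begin{equation}\label{eq:duncan}
2\,\mathsf I(\phi;Y)=\int_0^S\mmse(\phi_s\mid Y_u,\,u\le s)\dd s .
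\end{equation}
For a square-integrable signal $U$ that is constant in time, this becomes the identity of \cite{GSV},
\begin{equation}\label{eq:immse}
2\,\mathsf I(U;\sqrt\alpha\,U+\eps)=\int_0^\alpha\mmse(U\mid\sqrt s\,U+\eps)\dd s .
\end{equation}
The next three lemmata adapt standard facts to schedules. Their proofs are in appendix \ref{sec:app}.

\begin{lem}\label{lem:duncan}
Every finite schedule satisfies $2I(\xi)\le\int v_\xi\dd\xi$. Equality holds for constant rates on an interval $[0,L)$.
\end{lem}

\begin{lem}\label{lem:mono}
If $\xi^i\le\zeta^i$ for all $i$, then $v^i_\zeta(t)\le v^i_\xi(t)$ for all $i$ and $t$. If $\zeta$ is also finite, then $I(\xi)\le I(\zeta)$.
\end{lem}

\begin{lem}\label{lem:cont}
The error $v^i_r(t)$ is continuous in the rates $r\in[0,\infty)^m$. The minimal mean square error of $G^i(t)$ given finitely many pulses at fixed times and sensors is continuous in their precisions.
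\end{lem}

\subsection{The comparison inequalities}
\begin{lem}\label{lem:compare}
Any finite schedules $\eta,\xi,\xi'$ satisfy
\begin{align}
2I(\eta)&\le\int v_\xi\dd\xi+\int v_\xi\dd\eta,\label{eq:one}\\
2I(\eta)&\le\int v_{\xi'}\dd\xi+\int v_\xi\dd\xi'+\int v_\xi\dd\eta.\label{eq:two}
\end{align}
\end{lem}
\begin{proof}
Let $\zeta=\xi+\xi'+\eta$. By lemmata \ref{lem:duncan} and \ref{lem:mono},
\[
2I(\eta)\le2I(\zeta)\le\int v_\zeta\dd\xi+\int v_\zeta\dd\xi'+\int v_\zeta\dd\eta .
\]
Use $v_\zeta\le v_{\xi'}$ in the first integral and $v_\zeta\le v_\xi$ in the other two. This gives \eqref{eq:two}. For \eqref{eq:one}, take $\zeta=\xi+\eta$ and use $v_\zeta\le v_\xi$ throughout.
\end{proof}

The point of \eqref{eq:two} is that no error is integrated against the schedule that produced it.

\greybox{
Under equally spaced pulses the error of the switch is close to a sawtooth, and every pulse sits on the tip of a tooth. Hence $\int v_\xi\dd\xi$ sees only the peaks, and \eqref{eq:one} is a statement about the peak error. If $\xi'$ is a uniformly random translate of $\xi$, its pulses fall on typical points of the sawtooth. On average, \eqref{eq:two} therefore sees the time-averaged error.
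}

\section{Near-optimal schedules}\label{sec:guarantees}

\subsection{Stationary signals: One sensor}
Let $G$ be stationary. Discarding the oldest data and shifting time shows that $v^i_r(t)$ is non-increasing in $t$. Its limit $V^i(r)$ is the steady-state error of the classical filter. For $m=1$ we compare it with the best time-averaged error and the best long-run peak error at mean rate $\rho$:
\begin{align*}
\Vav(\rho)&=\inf\Big\{\frac1T\int_0^Tv_\xi(t)\dd t\ :\ T>0,\ \ \xi[0,T)\le\rho T\Big\},\\
\Vpk(\rho)&=\inf\Big\{\limsup_{t\to\infty}v_\xi(t)\ :\ \limsup_{T\to\infty}\frac{\xi[0,T)}T\le\rho\Big\}.
\end{align*}
The infima run over all measures, whether atomic, absolutely continuous or singular. The first also runs over all horizons. Both are at most $V(\rho)$.

\begin{thm}\label{thm:main}
Let $m=1$ and let $G$ be stationary. For all $\rho,r>0$,
\begin{equation}\label{eq:main}
V(r)\le\Big(1+\frac{2\rho}r\Big)\Vav(\rho),\qquad
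V(r)\le\Big(1+\frac{\rho}r\Big)\Vpk(\rho).
\end{equation}
In particular, $V(\rho)\le3\Vav(\rho)$ and $V(\rho)\le2\Vpk(\rho)$.
\end{thm}

\begin{rem}
Suppose that $X$ is a stationary square-integrable process in a Euclidean space and that $\ell|x-y|\le|g(x)-g(y)|\le\ell'|x-y|$ with $\ell>0$. Then \eqref{eq:main} holds for the error in the state $X(t)$, with the constants multiplied by $(\ell'/\ell)^2$. Indeed, $\mmse(U\mid Y)=\frac12\E|U-U'|^2$ when $U'$ is a conditionally independent copy of $U$ given $Y$.
\end{rem}

The main step holds for any number of sensors.

\begin{lem}\label{lem:shift}
Let $G=(G^1,\dots,G^m)$ be stationary and let $\xi$ be a schedule on $[0,T)$. Set $\rho_i=\xi^i[0,T)/T$ and $\bar v^i=\frac1T\int_0^Tv^i_\xi\dd t$. For all $r\in[0,\infty)^m$ and all integers $N\ge1$,
\begin{equation}\label{eq:shift}
\sum_i\frac{r_i}{NT}\int_0^{NT}v^i_r(t)\dd t\le\sum_i(2\rho_i+r_i)\Big(\bar v^i+\frac{\sigma^2}N\Big).
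\end{equation}
\end{lem}
\begin{proof}
Put $L=NT$. For $u\in[0,T)$, let $\xi_u$ be the sum of the translates of $\xi$ by $u,u+T,u+2T,\dots$, restricted to $[0,L)$. Then
\begin{equation}\label{eq:mass}
\xi^i_u[0,L)\le\rho_iL,\qquad\xi^i_u[0,T)\le\rho_iT .
\end{equation}
Let $f^i$ be the $T$-periodic function on $\R$ that agrees with $v^i_\xi$ on $[0,T)$. Consider a time $t<L$ in the block $[u+kT,u+(k+1)T)$, where $k\ge0$. By stationarity, the translate of $\xi$ by $u+kT$ alone has error $f^i(t-u)$ at time $t$. By lemma \ref{lem:mono}, the error of $\xi_u$ is no larger. For $t<u$ we use the bound $\sigma^2$. Thus, for all $t\in[0,L)$,
\[
v^i_{\xi_u}(t)\le F^i_u(t):=f^i(t-u)+\sigma^2\mathbf 1_{\{t<T\}} .
\]
Apply \eqref{eq:two} to $\xi_u$, to $\xi_{u'}$, and to the schedule $\eta$ with rates $r$ on $[0,L)$. With the equality case of lemma \ref{lem:duncan}, we obtain
\begin{equation}\label{eq:uu}
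\sum_ir_i\int_0^Lv^i_r\dd t\le\sum_i\Big(\int F^i_{u'}\dd\xi^i_u+\int F^i_u\dd\xi^i_{u'}+r_i\int_0^LF^i_u\dd t\Big).
\end{equation}
Now average over independent uniform $u,u'\in[0,T)$. For \emph{every} fixed $t$, the average of $F^i_{u'}(t)$ over $u'$ equals $\bar v^i+\sigma^2\mathbf 1_{\{t<T\}}$. By Tonelli's theorem and \eqref{eq:mass}, the first term in the bracket has average at most $\rho_i(L\bar v^i+T\sigma^2)$. By symmetry, so has the second. The third has average $r_i(L\bar v^i+T\sigma^2)$. Dividing by $L$ gives \eqref{eq:shift}.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:main}]
Let $\xi[0,T)\le\rho T$. Letting $N\to\infty$ in \eqref{eq:shift} gives $rV(r)\le(2\rho+r)\bar v$, which is the first inequality.

For the second, let $\xi$ be admissible for $\Vpk(\rho)$ and let $\lambda>\limsup_{t\to\infty}v_\xi(t)$. Restrict both schedules to $[0,L)$ and apply \eqref{eq:one}. Since $v_\xi\le\lambda$ outside a bounded interval,
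\[
rLV(r)\le r\int_0^Lv_r\dd t\le\lambda\big(\xi[0,L)+rL\big)+O(1)\qquad(L\to\infty).
\]
Hence $rV(r)\le\lambda(\rho+r)$.
\end{proof}

\subsection{Stationary signals: Several sensors}
With several sensors the budget also has to be divided between them. We do this by equalising their errors, in the spirit of the equivalence theorem of Kiefer and Wolfowitz \cite{KW60}. No symmetry or independence between the sensors is assumed.

\begin{thm}\label{thm:multi}
Let $G=(G^1,\dots,G^m)$ be stationary, let $\rho>0$, and let $\xi$ be a schedule on $[0,T)$ with $|\xi|\le\rho T$. For every $\delta>0$ there are constant rates $r$ with $\sum_ir_i=\rho$ and
\[
\max_iV^i(r)\le3\max_i\frac1T\int_0^Tv^i_\xi(t)\dd t+\delta .
\]
\end{thm}
\begin{proof}
Choose $N$ with $3\sigma^2/N\le\delta$ and set $\Phi_i(r)=\frac1{NT}\int_0^{NT}v^i_r\dd t$. By lemma \ref{lem:cont} and dominated convergence, $\Phi$ is continuous on the simplex $K=\{r\ge0:\sum_ir_i=\rho\}$. Let $\Pi$ be the Euclidean projection onto $K$. By Brouwer's theorem the map $r\mapsto\Pi(r+\Phi(r))$ has a fixed point $r$, and there $\langle\Phi(r),r'-r\rangle\le0$ for all $r'\in K$. Let $r'$ run through the vertices of $K$ and use \eqref{eq:shift}:
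\[
\rho\max_iV^i(r)\le\rho\max_i\Phi_i(r)\le\sum_ir_i\Phi_i(r)\le3\rho\Big(\max_i\bar v^i+\frac{\sigma^2}N\Big).\qedhere
\]
\end{proof}

\subsection{Non-stationary signals}
If the signal is quiet most of the time, a constant rate wastes most of the budget. For the peak error on a finite horizon there is still a simple near-optimal schedule, and it consists of pulses.

\begin{defn}[Threshold rule]
Fix a tolerance $\lambda>0$ and a grid $0=t_0<\dots<t_N=T$. Visit the pairs $(k,i)$ in lexicographic order. At $(k,i)$, give sensor $i$ a pulse at time $t_k$. Its precision is the smallest $\alpha\ge0$ for which the minimal mean square error of $G^i(t_k)$, given this pulse and all those placed before, is at most $\lambda$. Call the resulting schedule $\eta_\lambda$.
\end{defn}

The smallest $\alpha$ exists because this error is continuous in $\alpha$ (lemma \ref{lem:cont}) and at most $p/\alpha$. The rule uses expected errors only, so $\eta_\lambda$ is an offline schedule. It is found in one forward pass, with one scalar search for each pair $(k,i)$. Put
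\[
\omega=\max_{i,\,k<N}\ \sup_{t_k<t\le t_{k+1}}\big(\E|G^i(t)-G^i(t_k)|^2\big)^{1/2}.
\]
If $G$ is mean-square continuous, then $\omega$ tends to $0$ with the mesh of the grid.

\begin{thm}\label{thm:threshold}
Let $\xi$ be any schedule on $[0,T]$ with $v^i_\xi(t)\le\lambda_0$ for all $i$ and all $t\in[0,T]$. For every $\lambda>\lambda_0$ and every grid,
\begin{equation}\label{eq:threshold}
|\eta_\lambda|\le\frac{\lambda_0}{\lambda-\lambda_0}\,|\xi|,\qquad
\max_i\sup_{0\le t\le T}v^i_{\eta_\lambda}(t)\le\big(\sqrt\lambda+\omega\big)^2 .
\end{equation}
In particular, if $\lambda\ge2\lambda_0$, the rule uses no more budget than $\xi$.
\end{thm}

\begin{rem}
The optimal peak error $\lambda_*$ for a budget $B$ need not be known. Every $\lambda>2\lambda_*$ has $|\eta_\lambda|\le B$, so bisection in $\lambda$ finds an affordable tolerance of at most $2\lambda_*$, up to any desired accuracy. The trade-off between tolerance and budget in \eqref{eq:threshold} resembles the one between memory size and page faults found by Sleator and Tarjan \cite{ST}.
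\end{rem}

\begin{proof}
Write $\eta=\eta_\lambda$. Let $Y_1,Y_2,\dots$ be its pulses in the order in which they were placed, so that $Y_j=\sqrt{\alpha_j}\,U_j+\eps_j$ with $U_j$ of the form $G^i(t_k)$. By the chain rule and \eqref{eq:immse}, applied conditionally on the earlier pulses,
\[
2I(\eta)=\sum_j\int_0^{\alpha_j}\mmse\big(U_j\mid Y_1,\dots,Y_{j-1},\sqrt s\,U_j+\eps_j\big)\dd s .
\]
Since $\alpha_j$ is minimal, the integrand exceeds $\lambda$ for $s<\alpha_j$. Together with \eqref{eq:one}, this gives
\[
\lambda|\eta|\le2I(\eta)\le\lambda_0(|\xi|+|\eta|),
\]
which is the first claim. For $t\in(t_k,t_{k+1}]$, estimate $G^i(t)$ by the estimate of $G^i(t_k)$ available after step $(k,i)$. The triangle inequality in $L^2$ gives $v^i_\eta(t)\le(\sqrt\lambda+\omega)^2$. Finally, $v^i_\eta(0)=v^i_\xi(0)\le\lambda_0$.
\end{proof}

\section{Examples and sharpness}\label{sec:examples}
In this section $m=1$.

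\subsection{Guiding example: Finite-state chains}
Let $X$ be a stationary irreducible continuous-time Markov chain on a finite set $S$ with $|S|\ge2$, and let $\nu$ be its mean number of jumps per unit time. Let $G=g(X)$ with $g:S\to\R^p$ injective, and set $d=\min_{x\ne y}|g(x)-g(y)|$. We say that \emph{all jumps have minimal size} if $|g(x)-g(y)|=d$ whenever the rate from $x$ to $y\neq x$ is positive. This holds for every two-state chain, for birth--death chains with $g(x)=x$, and for every chain whose states are mapped to orthonormal vectors.

\begin{thm}\label{thm:chain}
For such a chain and sensor, as $\rho\to\infty$,
\[
V(\rho)=(2+o(1))\,\frac{\nu\log\rho}{\rho},\qquad
\Vav(\rho)\ge(1-o(1))\,\frac{\nu\log\rho}{\rho}.
\]
If all jumps have minimal size, then $\Vav(\rho)=(1+o(1))\,\nu\log\rho/\rho$. This value is attained in the long run by equally spaced pulses of precision $(2+o(1))\,d^{-2}\log\rho$.
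\end{thm}

\begin{rem}
The asymptotic behaviour of the continuous filter is classical; see \cite{Wonham} for two states and \cite{KZ} for the error probability of general chains. We include a short proof in the form that we need. Whether measurements should be grouped is also a long-standing question in statistical process control \cite{RS}. What is new here is the optimal value over all schedules.
\end{rem}

\begin{proof}
Constants may depend on the chain and on $g$. For a step $\Delta>0$ write $X_k=X(k\Delta)$. Expanding the transition probabilities gives
\[
\mathsf H(X_1\mid X_0)=\nu\Delta\log(1/\Delta)+O(\Delta)\qquad(\Delta\to0).
\]
Let $Z$ be the data at constant rate $r$ on $[0,N\Delta]$ and let $\mathbf X=(X_0,\dots,X_{N-1})$. By lemma \ref{lem:duncan}, $\mathsf I(G;Z)/(N\Delta)\to\frac r2V(r)$ as $N\to\infty$.

\emph{Step 1: upper bound on $V$.} By \eqref{eq:duncan}, applied conditionally on $\mathbf X$,
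\[
\mathsf I(G;Z)\le\mathsf H(\mathbf X)+\mathsf I(G;Z\mid\mathbf X)
\le\mathsf H(\mathbf X)+\frac r2\int_0^{N\Delta}\E\big|G(t)-g(X_{\lfloor t/\Delta\rfloor})\big|^2\dd t .
\]
The integrand is $O(\Delta)$. The choice $\Delta=1/r$ gives $\frac r2V(r)\le\nu\log r+O(1)$.

\emph{Step 2: lower bound on $V$.} Take $\Delta=(\log r)^3/r$ and $\Delta'=(\log r)^2/r$. Estimate $X_k$ by a state $x$ for which $g(x)$ is nearest to $\big(Z(k\Delta+\Delta')-Z(k\Delta)\big)/(r\Delta')$. The estimate is correct unless the chain jumps in this short interval or a standard Gaussian vector has norm at least $\frac d2\log r$. Its error probability is therefore $O(\Delta')$, and Fano's inequality gives $\mathsf H(X_k\mid Z)=O(\Delta'\log r)=O(\Delta)$. From $\mathsf I(G;Z)\ge\mathsf H(\mathbf X)-\sum_k\mathsf H(X_k\mid Z)$ we get
\[
\frac r2V(r)\ge\nu\log(1/\Delta)-O(1)=(1-o(1))\,\nu\log r .
\]

\emph{Step 3: lower bound for all schedules.} Theorem \ref{thm:main} with $r=\rho/\log\rho$ gives
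\[
\Vav(\rho)\ge\frac{rV(r)}{2\rho+r}=(1-o(1))\,\frac{\nu\log\rho}\rho .
\]

\emph{Step 4: pulses.} Assume that all jumps have minimal size. Fix $\delta\in(0,\frac12)$ and set
\[
\alpha=\frac{2(1+\delta)\log\rho}{(1-\delta)^2d^2},\qquad\Delta=\frac\alpha\rho .
\]
Pulses of precision $\alpha$ at the times $k\Delta$ have mean rate $\rho$ and provide $Y_k=g(X_k)+\alpha^{-1/2}\eps_k$. If some state $x$ has $|Y_k-g(x)|\le\delta d$, it is unique, and we set $\hat X_k=x$. Otherwise we set $\hat X_k=\hat X_{k-1}$, where $\hat X_{-1}$ is arbitrary.

A wrong state $x$ is adopted only if the component of $\eps_k$ in the direction of $g(x)-g(X_k)$ is at least $(1-\delta)d\sqrt\alpha$. This has probability at most $|S|\rho^{-1-\delta}$ in total. No state is adopted only if $|\eps_k|>\delta d\sqrt\alpha$. That event is independent of the chain and of the earlier noise, and its probability $\beta$ tends to $0$. Hence $p_k=\P(\hat X_k\ne X_k)$ satisfies
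\[
p_k\le|S|\rho^{-1-\delta}+\beta(p_{k-1}+\nu\Delta),
\]
so that $\limsup_kp_k=o(\Delta)$. For $0<s\le\Delta$, the estimate $g(\hat X_k)$ gives
\[
v_\xi(k\Delta+s)\le O(p_k)+\E|G(s)-G(0)|^2=O(p_k)+\nu d^2s+O(\Delta^2).
\]
The long-run average error is thus at most
\[
(1+o(1))\,\frac{\nu d^2\Delta}2=(1+o(1))\,\frac{1+\delta}{(1-\delta)^2}\,\frac{\nu\log\rho}\rho .
\]
It remains to let $\delta$ tend to $0$ sufficiently slowly with $\rho$.
\end{proof}

\greybox{
For the switch, $d=2$. Pulses with spacing $(1+o(1))\log\rho/(2\rho)$ halve the error, as the heuristic predicted, and to leading order no schedule does better. Theorem \ref{thm:main} answers the second question: no stationary signal allows a gain larger than $3$.
}

\subsection{Extremal signals}
\begin{thm}\label{thm:sharp}
Let $\rho,r,\delta>0$ and $\kappa=r/\rho$. For each of the inequalities
\[
V(r)\ge\Big(\frac{\kappa}{\kappa-1+\e^{-\kappa}}-\delta\Big)\Vav(\rho),\qquad
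V(r)\ge\Big(1+\frac1\kappa-\delta\Big)\Vpk(\rho),
\]
there are a stationary Markov process and a bounded sensor, with values in some $\R^p$, for which it holds and $V(r)>0$. In both cases the gain is achieved by equally spaced pulses.
\end{thm}

The second constant in \eqref{eq:main} is therefore exact for every $\kappa$. The first is asymptotically exact as $\kappa\to0$ and as $\kappa\to\infty$. At $\kappa=1$ the lower bound for it is $\e$.

Rescaling $G$ reduces the proof to the case $\rho=1$. We use orthogonal signalling, in which a message is either decoded or remains almost unknown. The nested version below has the structure of Derrida's generalised random energy model \cite{Derrida}.

\begin{defn}
A \emph{frame} consists of
\begin{itemize}
\item a finite set $\cJ$ of symbols with sizes $h_j>0$, where we write $h(J)=\sum_{j\in J}h_j$;
\item a partition of $[0,P)$ into finitely many consecutive half-open intervals, the \emph{slots}, of lengths $w_k$;
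\item for each slot, a non-empty set $A_k\subseteq\cJ$ and a power $a_k>0$.
\end{itemize}
For $\theta$ in slot $k$ we put $a(\theta)=a_k$ and $A(\theta)=A_k$. For $\theta<0$ we put $A(\theta)=\emptyset$.
\end{defn}

A frame and an integer $n$ define a signal as follows. A \emph{message} $M=(M_j)_{j\in\cJ}$ has independent coordinates, with $M_j$ uniform on $\lceil\e^{nh_j}\rceil$ values. The \emph{age} is $\Theta(t)=(\Theta_0+t)\bmod P$, with $\Theta_0$ uniform on $[0,P)$. An independent message is drawn at time $0$ and whenever the age returns to $0$. Then $X(t)=(\Theta(t),M(t))$ is a stationary Markov process. Choose orthonormal vectors $u_{k,y}$, one for each slot $k$ and each possible value $y$ of $M_{A_k}=(M_j)_{j\in A_k}$. While $\Theta(t)$ is in slot $k$, the sensor responds to
\[
G(t)=\Big(\sqrt{2na_k}\;u_{k,M_{A_k}(t)},\ \ n^{1/4}\cos\frac{2\pi\Theta(t)}P,\ \ n^{1/4}\sin\frac{2\pi\Theta(t)}P\Big).
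\]
We call the first component the codeword and the last two the clock.

\begin{lem}\label{lem:frame}
Fix a frame and let $n\to\infty$.
\begin{itemize}
\item[(i)] Suppose that
\begin{equation}\label{eq:C}
r\sum_{k:\,A_k\subseteq J}w_ka_k\le h(J)\qquad\text{for all }J\subseteq\cJ .
\end{equation}
Then $\frac P{2n}V(r)\ge\int_0^Pa(\theta)\dd\theta-o(1)$.
\item[(ii)] Suppose that $a_k>h(A_k)$ for all $k$, and let $\xi$ consist of pulses of precision $1$ at the times $l=0,1,2,\dots$. Then, uniformly in $l$ and in $s\in(0,1]$,
\[
\frac P{2n}v_\xi(l+s)\le\int_0^Pa(\theta)\,\mathbf 1_{\{A(\theta)\not\subseteq A(\theta-s)\}}\dd\theta+o(1).
\]
\end{itemize}
\end{lem}

Under \eqref{eq:C}, continuous observation thus removes a negligible part of the variance. Under the condition of (ii), every pulse decodes the symbols of its slot.

\begin{proof}
(i) Revealing $\Theta_0$ to the observer can only lower the error. The clock is then known and different cycles are independent. By \eqref{eq:duncan}, the error integrated over one complete cycle is $2I_n/r$, where $I_n$ is the information that the data of the cycle carry about its message. The interval $[0,t]$ contains at least $t/P-2$ complete cycles, so $V(r)\ge2I_n/(rP)$.

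Integrate the data over slot $k$, keep the coordinates $u_{k,y}$, and normalise. With $b_k=nrw_ka_k$, this produces
\[
Y=\sum_k\sqrt{2b_k}\,u_{k,M_{A_k}}+\eps
\]
with standard Gaussian $\eps$, and $I_n\ge\mathsf I(M;Y)$. For a possible message $x$ set
\[
\ell_k(x)=\exp\big(\sqrt{2b_k}\,\langle Y,u_{k,x_{A_k}}\rangle-b_k\big),
\]
and let $\Lambda$ be the average of $\prod_k\ell_k(x)$ over all $x$. The product is the likelihood ratio of $x$ against pure noise. Moreover $\log\ell_k(M)=b_k+\sqrt{2b_k}\,z_k$, where $z_k=\langle\eps,u_{k,M_{A_k}}\rangle$ is standard Gaussian. Therefore
\[
\mathsf I(M;Y)=\sum_kb_k-\E\log\Lambda .
\]
Condition on $M$ and on $z=(z_k)$. Let $x$ agree with $M$ exactly on the set $J$ of symbols. Such $x$ make up a fraction at most $\e^{-nh(J)}$ of all messages. If $A_k\subseteq J$, then $\ell_k(x)=\ell_k(M)$. The remaining factors $\ell_k(x)$ depend on distinct coordinates of pure noise, so they are conditionally independent with mean one. By \eqref{eq:C},
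\[
\E[\Lambda\mid M,z]\le\sum_{J\subseteq\cJ}\exp\Big(-nh(J)+\sum_{k:\,A_k\subseteq J}\big(b_k+\sqrt{2b_k}\,z_k\big)\Big)
\le2^{|\cJ|}\exp\Big(\sum_k\sqrt{2b_k}\,|z_k|\Big).
\]
The conditional Jensen inequality now gives
\begin{equation}\label{eq:full}
\mathsf I(M;Y)\ge\sum_kb_k-O(\sqrt n).
\end{equation}
Since $\sum_kb_k=nr\int_0^Pa(\theta)\dd\theta$, this proves (i).

(ii) We use only the last pulse, $G(l)+\eps$. Choose $c_k\in(h(A_k),a_k)$, and call $(k,y)$ active if the coordinate of the pulse along $u_{k,y}$ exceeds $\sqrt{2nc_k}$. The true pair is active with probability $1-o(1)$. Slot $k$ has at most $2^{|\cJ|}\e^{nh(A_k)}$ false pairs, each active with probability at most $\e^{-nc_k}$. With probability $1-o(1)$, the true pair is thus the only active one.

The angle of the clock coordinates determines $\Theta(l)$ modulo $P$ to within $n^{-1/8}$, with probability $1-o(1)$. Since $\Theta(l)$ is uniform, the probability that $\Theta(l)$ or $\Theta(l)+s$ lies within $n^{-1/8}$ of a slot boundary (modulo $P$) is $O(n^{-1/8})$, uniformly in $s$. Outside an event of probability $o(1)$, the observer therefore identifies the symbols in $A(\Theta(l))$, the slot at time $l+s$, and whether a new cycle has begun in $(l,l+s]$.

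If no new cycle has begun and the slot at time $l+s$ uses only decoded symbols, predict its codeword. Otherwise predict $0$, and always predict $0$ for the clock. Put $\theta=\Theta(l+s)$, and note that a new cycle has begun exactly when $\theta<s$. On the good event the squared error is
\[
2n\,a(\theta)\mathbf 1_{\{A(\theta)\not\subseteq A(\theta-s)\}}+\sqrt n,
\]
and on its complement it is $O(n)$. As $\theta$ is uniform on $[0,P)$, (ii) follows.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:sharp}]
Recall that $\rho=1$, so $\kappa=r$.

\emph{Time-averaged error: a message that is gradually forgotten.} Take $w>0$ small and set $K=\lceil w^{-2}\rceil$ and $\gamma=1-(1+w)rw\in(0,1)$. Use $K$ slots of length $w$ and the symbols $1,\dots,K$, with
\[
A_k=\{k,\dots,K\},\qquad h(A_k)=\gamma^{k-1},\qquad a_k=(1+w)\gamma^{k-1}.
\]
This determines positive sizes $h_j$, and $a_k>h(A_k)$. To check \eqref{eq:C}, let $k_0$ be the smallest index with $A_{k_0}\subseteq J$; if there is none, the left side vanishes. The left side is at most
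\[
\frac{rw(1+w)\gamma^{k_0-1}}{1-\gamma}=\gamma^{k_0-1}=h(A_{k_0})\le h(J).
\]
The sets $A_k$ decrease, so the indicator in lemma \ref{lem:frame}(ii) equals $\mathbf 1_{\{\theta<s\}}$. Hence
\[
\frac P{2n}V(r)\ge\frac{1-\gamma^K}r-o(1),\qquad
\frac P{2n}\Vav(1)\le\int_0^1\!\!\int_0^sa(\theta)\dd\theta\dd s+o(1).
\]
As $w\to0$, we have $\gamma^K\to0$, and $a(\theta)\to\e^{-r\theta}$ uniformly on $[0,1]$. The two main terms tend to $1/r$ and $(r-1+\e^{-r})/r^2$. Choose first $w$ small and then $n$ large.

\emph{Peak error: a preview that only pulses can read.} Take $\beta>0$ and an integer $K\ge r(1+2\beta)/\beta$. Use the symbols $0,\dots,K$, with $h_0=1$ and $h_1=\dots=h_K=\beta$. The slots $k=1,\dots,K$ have length $1/K$, with $A_k=\{0,k\}$ and $a_k=1+2\beta$. A final slot has length $1/(2r)$, with $A_{K+1}=\{0\}$ and $a_{K+1}=2$. Again $a_k>h(A_k)$.

If $0\notin J$, the left side of \eqref{eq:C} vanishes. If $J$ consists of $0$ and $q$ other symbols, it equals $1+qr(1+2\beta)/K\le1+q\beta=h(J)$. If $\theta$ lies in the final slot and $s\le1$, then $\theta-s\ge0$, and so $A(\theta)=\{0\}\subseteq A(\theta-s)$. Lemma \ref{lem:frame} gives
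\[
\frac P{2n}V(r)\ge1+2\beta+\frac1r-o(1),\qquad\frac P{2n}\Vpk(1)\le1+2\beta+o(1).
\]
Choose first $\beta$ small and then $n$ large.
\end{proof}

\begin{rem}\label{rem:hidden}
No bound like \eqref{eq:main} holds for the error in an arbitrary function of the state. In the second example, let $U(t)$ be the projection of $G(t)$ onto the codewords of the final slot. The predictor of lemma \ref{lem:frame}(ii) estimates $U$ with error $o(n)$. The remaining coordinates of $G$ have second moment $2n(1+2\beta)/P+\sqrt n$, so continuous observation has steady-state error at least $2n/(rP)-o(n)$ in $U$. The ratio is unbounded.
\end{rem}

\subsection{The budget of the threshold rule}
\begin{prop}\label{prop:tight}
For all $\lambda>\lambda_0>0$, the factor $\lambda_0/(\lambda-\lambda_0)$ in \eqref{eq:threshold} cannot be lowered, even for one sensor, mean-square continuous signals and arbitrarily fine grids.
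\end{prop}
\begin{proof}
Fix $0<\delta<\min(1,\lambda_0)$. Let $C$ be uniform on $\lceil\e^n\rceil$ orthonormal vectors and set $c_n(s)=\mmse(C\mid\sqrt s\,C+\eps)$. The decoder of lemma \ref{lem:frame}(ii) shows that $c_n(2(1+\delta)n)\to0$. By \eqref{eq:immse} and by \eqref{eq:full} for one symbol and one slot, $\int_0^{2n}c_n(s)\dd s\ge2n-O(\sqrt n)$. Since $c_n$ is non-increasing and at most $1$, it follows that $c_n(2(1-\delta)n)\to1$.

Let $U$ be an independent centred Gaussian vector in dimension $n^2$ with covariance $n^{-2}\,\mathrm{Id}$. Its error at precision $s$ is $(1+s/n^2)^{-1}$. Put $G(t)=(\varphi(t)C,\psi(t)U)$ with $\varphi,\psi\ge0$ as follows. On $[0,T/2]$, the pair $(\varphi^2,\psi^2)$ moves linearly from $(\lambda_0,0)$ to $(0,\lambda_0-\delta)$. On $[T/2,T]$ it moves linearly on to $(b,\lambda_0-\delta)$, where $b=\lambda-\lambda_0+2\delta$.

Let $\xi$ be one pulse of precision $2(1+\delta)n/\lambda_0$ at time $0$. It decodes $C$, so $v_\xi\le\lambda_0$ on $[0,T]$ for large $n$. The threshold rule places no mass on $[0,T/2]$. It therefore observes $C$ with total precision at most $b|\eta_\lambda|$, and $U$ with total precision at most $\lambda_0|\eta_\lambda|$. If $b|\eta_\lambda|\le2(1-\delta)n$, the error in $G(T)$ after the last step is at least $b+\lambda_0-\delta-o(1)=\lambda+\delta-o(1)$. For large $n$ this contradicts the definition of the rule. Hence, for large $n$ and every grid,
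\[
\frac{|\eta_\lambda|}{|\xi|}\ge\frac{1-\delta}{1+\delta}\cdot\frac{\lambda_0}{\lambda-\lambda_0+2\delta}.
\]
Now let $\delta\to0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
In nonlinear filtering, pulses can beat continuous observation even when no time is distinguished from any other. For stationary signals, offline schedules and the error in the sensed quantity, the gain is bounded by a small absolute constant. For the peak error, a comparable guarantee survives without stationarity. These bounds can also serve as certificates for a numerical method such as that of \cite{PSW}: for one stationary sensor, each steady-state error $V(r)$ yields the lower bound $rV(r)/(2\rho+r)$ on the time-averaged error of every schedule of mean rate $\rho$. Several questions remain open.
\begin{itemize}
\item Is $\e$ the exact constant for the time-averaged error?
\item The extremal signals of theorem \ref{thm:sharp} need high-dimensional sensors. Can a scalar sensor gain more than the factor $2$ of the switch?
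\item For finite-state chains with jumps of different sizes, theorem \ref{thm:chain} bounds the asymptotic gain by $2$ but does not identify the optimal schedule.
\item For non-stationary signals we treated only the peak error. Under which assumptions is there a comparable rule for the integrated error?
\end{itemize}

\appendix
\section{Proofs of the auxiliary lemmata}\label{sec:app}

\begin{proof}[Proof of lemma \ref{lem:duncan}]
We use the spent budget as a clock. Put $\mu=\sum_i\xi^i$, $f_i=\dd\xi^i/\dd\mu$ and $F(t)=\mu[0,t]$. For $0\le s<|\xi|$ let $\tau(s)=\inf\{t:F(t)>s\}$. Then
\[
\int_0^{F(t)}\chi(\tau(s))\dd s=\int_{[0,t]}\chi\dd\mu
\]
for every $\mu$-integrable $\chi$. Let $\phi^i_s=\sqrt{f_i(\tau(s))}\,G^i(\tau(s))$, and let $Y$ be the observation of $\phi$ as in \eqref{eq:duncan}. The processes
\[
\tilde Z^i(t)=\int_0^{F(t)}\sqrt{f_i(\tau(s))}\dd Y^i_s
\]
have the drift of \eqref{eq:data}. Their noise is Gaussian, independent of $G$ and across sensors, and has independent increments and covariance $\xi^i[0,t]\,\mathrm{Id}$. So $(G,\tilde Z)$ has the law of $(G,Z)$, and $I(\xi)\le\mathsf I(G;Y)=\mathsf I(\phi;Y)$.

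If $t<\tau(s)$, then $F(t)\le s$, so $\tilde Z(t)$ is determined by $Y$ up to time $s$. The integrand in \eqref{eq:duncan} is therefore at most $\sum_if_i(\tau(s))\,v^i_\xi(\tau(s))$, whose integral is $\int v_\xi\dd\xi$.

For constant rates, apply \eqref{eq:duncan} directly to $Z^i/\sqrt{r_i}$, omitting the sensors with $r_i=0$. These paths are continuous, so it makes no difference whether the present instant is included in the data. This gives equality.
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:mono}]
Let $f_i=\dd\xi^i/\dd\zeta^i\in[0,1]$. Let $Z$ be the data of $\zeta$, and let $\tilde W^i$ be independent copies of the noise processes $t\mapsto W^i(\zeta^i[0,t])$. The process
\[
\int_{[0,t]}f_i\dd Z^i+\int_{[0,t]}\sqrt{f_i(1-f_i)}\dd\tilde W^i
\]
has drift $\int_{[0,t]}G^i\dd\xi^i$. Its noise is Gaussian with independent increments, and each coordinate has variance $\int_{[0,t]}\big(f_i^2+f_i(1-f_i)\big)\dd\zeta^i=\xi^i[0,t]$. The data of $\xi$ up to any time can thus be generated from the data of $\zeta$ up to the same time and independent noise. Both claims follow by data processing.
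\end{proof}

\begin{proof}[Proof of lemma \ref{lem:cont}]
Write the data as $Y^j(s)=\sqrt{r_j}\int_0^sG^j(u)\dd u+W^j(s)$ for $s\le t$. By the Cameron--Martin formula, the relative entropy between the laws of $(G,Y)$ for rates $r$ and $r'$ is at most $\frac12\sigma^2t\sum_j\big(\sqrt{r_j}-\sqrt{r'_j}\big)^2$. By Pinsker's inequality, this law depends continuously on $r$ in total variation.

If $U$ is a function of $G$ with $|U|\le R$, its best predictor is also bounded by $R$. So $\mmse(U\mid Y)$ changes by at most $4R^2$ times the total variation distance, and is continuous in $r$. The map $U\mapsto\mmse(U\mid Y)^{1/2}$ is $1$-Lipschitz on $L^2$ for every $r$, so truncation extends the continuity to $U=G^i(t)$. The same argument applies to pulses $\sqrt{\alpha_j}\,U_j+\eps_j$.
\end{proof}

\end{document}
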